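\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\s}{\bm{\sigma}}
\newcommand{\x}{\bm{\xi}}
\newcommand{\e}{\bm{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bhi}{\beta_{\rm hi}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Attention over noisy examples beyond the Gaussian approximation:\\ exact one-step law and sharp learning capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An exponential Hopfield network of $N$ neurons that stores $M$ noisy examples of each of $K$ archetypes can return, in one attention step, an archetype it has never seen. The existing theory rests on a Gaussian approximation, which breaks down when the softmax condenses, and predicts that $\exp(c\sqrt N)$ archetypes can be learnt. We derive the one-step overlap rigorously. It follows an error-function law when many examples are pooled, a stable law closer to freezing, and an arctangent law in the frozen phase, where we also obtain the probability of returning a training example. We then locate both edges of the retrieval window for $K$ and $M$ growing at arbitrary rates, which gives the sharp learning capacity. With exponentially many examples the capacity is exponential in $N$, and its exponent saturates at an explicit value. That value equals the Shannon limit, which no decoder can exceed, exactly when the quality of the query is at most the square of the quality of the examples.
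\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hopfield,AGS} stores a number of patterns proportional to its size $N$. With exponential interactions this number becomes exponential in $N$ \cite{Demircigil,LM}, and the update rule becomes a softmax attention step \cite{Ramsauer}. A separate line of work replaces storage by learning: the network receives only $M$ examples of quality $r$ for each of $K$ archetypes, and has to reconstruct the archetypes \cite{Concept,Supervised}.

Alemanno \cite{Source} recently combined the two by using the unlabelled examples as the keys of an attention layer at inverse temperature $\beta$. His main result (Proposition 4 and Corollary 1 there) is the formula $m=\erf(1/\sqrt{2\rho_{\rm eff}})$ for the overlap with the archetype after one step, where $\rho_{\rm eff}$ is a noise-to-signal ratio. It yields a window of temperatures between crosstalk and condensation, which closes at $\ln K\simeq r^2\sqrt{2N\ln M/(1-r^2)}$. The derivation treats the logits and the field as Gaussian and replaces random sums by their averages. As that paper points out, the formula is inaccurate when a few examples carry the weight, and a theory of that regime is left open.

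We answer three questions: $(i)$ what the one-step overlap is when these approximations are not made; $(ii)$ for which temperatures the archetype is retrieved, with no restriction on how fast $K$ and $M$ grow; $(iii)$ how the resulting capacity compares with that of an optimal decoder.

Theorem \ref{thm:law} answers the first. For $\beta=O(N^{-1/2})$ it gives the overlap with an error bound uniform in $M$. For larger $\beta$ the answer depends on the ratio $\theta$ of the freezing value of $\beta$ to its actual value. In the frozen phase $\theta<1$, once the correct class dominates,
\[
m\simeq\frac{2}{\pi\theta}\arctan\Big(r\tan\frac{\pi\theta}{2}\Big),\qquad
\Prob(\text{the output is a training example})\to\frac{\sin\pi\theta}{\pi\theta}.
\]
Theorem \ref{thm:window} and Corollary \ref{cor:cap} answer the other two. For queries of quality $q$ and any $M\to\infty$, the largest number $K_c$ of archetypes that can be learnt is given, to leading order, by
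\[
\ln K_c=N\Big[\frac{1+q}{2}\ln(1+t)+\frac{1-q}{2}\ln(1-t)\Big],\qquad t=\min\{r\tanh\beta_c,\ r^2,\ q\},
\]
where $\beta_c$ is the freezing point of one class. The three entries of the minimum are three different obstacles: condensation, the coupling of each neuron to itself, and the information content of the query. The threshold of \cite{Source} is the small-$t$ limit of the first.

Several ingredients are borrowed. The identity that isolates the self-coupling is from \cite{Source}. The Poisson statistics of the frozen random energy model (REM) are due to Derrida and Ruelle \cite{Derrida,Ruelle}. The Gaussian and stable regimes of sums of random exponentials were established in \cite{BKL,BBM}, and appear for kernel density estimators in \cite{BM}. The two closed forms above come from classical facts about stable laws \cite{Zolotarev,PY}, and Lemma \ref{lem:shannon} is the usual converse for random codes \cite{Shannon}. Related two-level models have been studied for hierarchical codes \cite{Merhav}, for the pressure of hierarchical memories \cite{Franchini}, and for attention with correlated Gaussian scores \cite{Park}. Limit laws for attention over independent keys on a sphere are derived in \cite{Bruno}. To our knowledge, none of the works other than \cite{Source} treats the overlap of the attention output with an archetype that is not stored.

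\section{Setting}\label{sec:setting}

The model is that of \cite{Source}. The training examples are the keys, a fresh noisy copy of one archetype is the query, and each neuron follows a weighted vote of the keys.

\begin{definition}[Dataset]
The archetypes $\x^1,\dots,\x^K$ are uniform on $\{-1,+1\}^N$, with $K,N\ge2$. The examples and the query are
\[
\eta_i^{\mu a}=\xi_i^\mu\chi_i^{\mu a}\quad(a=1,\dots,M),\qquad \sigma_i=\xi_i^1\chi_i^0,
\]
where the $\chi_i^{\mu a}$ are signs of mean $r\in(0,r_0]$, the $\chi_i^0$ are signs of mean $q\in(0,1]$, and $r_0<1$ is fixed. The archetypes and all these signs are independent. The dataset entropy is $\rho=(1-r^2)/(Mr^2)$.
\end{definition}

\begin{definition}[Dynamics]
For $\beta>0$, set $\s^{(0)}=\s$ and
\[
\sigma_i^{(t+1)}=\sgn\sum_{\mu,a}\eta_i^{\mu a}\exp\big(\beta\,\e^{\mu a}\cdot\s^{(t)}\big),
\]
with ties decided by a fair coin.
\end{definition}

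\begin{definition}[Observables]
The one-step magnetization is $m=\E[\x^1\cdot\s^{(1)}]/N$. The layer \emph{retrieves} the archetype if $m\to1$, and it \emph{memorizes} when $\s^{(1)}$ equals one of the $KM$ keys. We write
\[
n=N-1,\qquad \tau=\tanh\beta,\qquad S=n\beta qr,\qquad x=\beta\sqrt{n(1-r^2)},\qquad x_c=\sqrt{2\ln M}.
\]
\end{definition}

Here $S$ is the mean logit of the correct class and $x$ is the spread of the logits within a class. Parameters may depend on $N$ unless they are declared fixed, and limits are taken as $N\to\infty$. In proofs we pass freely to subsequences along which the relevant ratios converge in $[0,\infty]$. We write whp for ``with probability tending to one'', $\Phi$ for the standard normal distribution function, and $c,C$ for positive constants that may change from line to line. ``Given the query'' means given $\s$ and $\x^1$.

\section{Cavity analysis}\label{sec:law}

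We remove the updated neuron from the logits, so that the weights become independent of the bits on which they vote. The field then splits into a contribution of the correct class and one of the wrong classes. We find the law of each and combine them in Theorem \ref{thm:law}.

Fix a site $i$ and put
\[
X_{\mu a}=\sum_{j\ne i}\eta_j^{\mu a}\sigma_j,\qquad
u_{\mu a}=\frac{e^{\beta X_{\mu a}}}{\cosh^n\beta}=\prod_{j\ne i}(1+\tau\eta_j^{\mu a}\sigma_j),\qquad
A_\mu=\prod_{j\ne i}(1+r\tau\xi_j^\mu\sigma_j).
\]
Given the query and the archetypes, the weights $u_{\mu a}$ of class $\mu$ are i.i.d.\ with mean $A_\mu$. Let
\[
Z_\mu=\frac1M\sum_au_{\mu a},\qquad T_\mu=\frac1M\sum_au_{\mu a}\chi_i^{\mu a},\qquad
B=\sum_{\mu>1}Z_\mu,\qquad U=\sum_{\mu>1}\epsilon_\mu T_\mu,
\]
with $\epsilon_\mu=\xi_i^1\xi_i^\mu$. For the correct class we write $A=A_1$, $Z=Z_1$, $\chi_a=\chi_i^{1a}$, $\chi_0=\chi_i^0$ and
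\[
w_a=\frac{u_{1a}}{MZ},\qquad V=\sum_aw_a\chi_a,\qquad
Y_a=\frac{X_{1a}-\E[X_{1a}\mid\s,\x^1]}{\sqrt{n(1-r^2)}} .
\]
Thus $w_a\propto e^{xY_a}$. Given any query, the $Y_a$ are i.i.d., and each is a standardized sum of $n$ independent bounded variables.

\begin{lemma}[cavity field]\label{lem:cavity}
We have $\xi_i^1\sigma_i^{(1)}=\sgn F$, and hence $m=\E\sgn F$, where
\begin{equation}\label{eq:F}
F=Z(V+\tau\chi_0)+\tau\chi_0B+U .
\end{equation}
The signs $\chi_0$, $\chi_i^{\mu a}$ and $\epsilon_\mu$ ($\mu>1$) are independent of each other and of the weights, the $\epsilon_\mu$ are uniform, and $|U|\le B$. The weight vectors of the wrong classes are i.i.d.\ and independent of the query and of class $1$, with
\begin{equation}\label{eq:mom}
\E u_{\mu a}=1,\qquad \E u_{\mu a}^2=(1+\tau^2)^n,\qquad \E A_\mu^2=(1+r^2\tau^2)^n .
\end{equation}
\end{lemma}
\begin{proof}
As in \cite{Source}, the weight of a key is proportional to $u_{\mu a}(1+\tau\eta_i^{\mu a}\sigma_i)$, and $\xi_i^1\eta_i^{\mu a}(1+\tau\eta_i^{\mu a}\sigma_i)=\epsilon_\mu\chi_i^{\mu a}+\tau\chi_0$. Summing over the keys gives \eqref{eq:F}. The other claims hold because the sites are independent and, for $\mu>1$, the signs $\xi_j^\mu\sigma_j$ are i.i.d.\ uniform given the query and class $1$.
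\end{proof}

The Kolmogorov distance between two laws is the largest difference of their distribution functions. It is subadditive over sums of independent variables. Put
\[
s^2=\frac{e^{x^2}-r^2}{M},\qquad \omega^2=\frac{e^{n\beta^2r^2}(r^2+s^2)}{K-1}.
\]

\begin{lemma}[crosstalk]\label{lem:cross}
Let $\beta\sqrt N\le\lambda_0$. Given $\chi_0$, the law of $(\tau\chi_0B+U)/(K-1)$ is within Kolmogorov distance $C(K^{-1/2}+N^{-1})$ of $\mathcal N(\tau\chi_0,\omega^2)$, with $C=C(\lambda_0,r_0)$.
\end{lemma}
\begin{proof}
For $\mu>1$ the $L^8$ norms of $u_{\mu a}$ and $A_\mu$ are bounded. Since
\begin{equation}\label{eq:Amu}
\ln A_\mu=\frac n2\ln(1-r^2\tau^2)+\artanh(r\tau)\sum_{j\ne i}\xi_j^\mu\sigma_j ,
\end{equation}
we have $\|\ln A_\mu\|_8\le Cr$. From $|A_\mu-1|\le(1+A_\mu)|\ln A_\mu|$ we get $\|A_\mu-1\|_4\le Cr$. Conditional independence within the class gives $\|Z_\mu-A_\mu\|_4+\|T_\mu-rA_\mu\|_4\le CM^{-1/2}$. Hence the i.i.d.\ centred variables $\tau\chi_0(Z_\mu-1)+\epsilon_\mu T_\mu$ have $L^4$ norm at most $C(r+M^{-1/2})$. By \eqref{eq:mom} their variance is
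\[
\tau^2\Var Z_\mu+\Big(1-\frac1M\Big)r^2(1+r^2\tau^2)^n+\frac{(1+\tau^2)^n}{M}
=\big(1+O(N^{-1})\big)(K-1)\omega^2 ,
\]
and it is at least $\max(r^2,1/M)$. The Berry--Esseen theorem concludes the proof.
\end{proof}

\begin{lemma}[extreme levels]\label{lem:rem}
Let $M\to\infty$, $\ln M=o(N)$ and $x_c/x\to\theta\in(0,\infty]$. Given any sequence of queries, there is $t_M\sim x_c$ such that the variables $v_a=e^{x(Y_a-t_M)}$ have the following properties.
\begin{itemize}
\item[(i)] If $\theta<\infty$, they converge to the Poisson process $\Pi_\theta$ on $(0,\infty]$ with intensity $\theta y^{-\theta-1}dy$. For $p>\theta$,
\[
\lim_{\delta\to0}\limsup_N M\,\E[v_1^p;\,v_1\le\delta]=0.
\]
\item[(ii)] If $\theta<1$, the largest weights $w_a$ converge jointly in law to the largest points of $\Pi_\theta$ divided by the sum of all its points. The limit of $\max_aw_a$ has no atom at $1/2$, and exceeds $1/2$ with probability $\sin(\pi\theta)/(\pi\theta)$.
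\item[(iii)] If $p\in\{1,2\}$ and $p\le\theta$, then $b_p:=M\,\E\min(v_1,1)^p\to\infty$, $\sum_av_a^p/b_p\to1$ in probability, and $\max_av_a=O_P(1)$.
\item[(iv)] If $\ln M=o(N^{1/3})$, one may take $t_M=z_M:=\Phi^{-1}(1-1/M)$. In (iii) one then has $b_p\sim Me^{p^2x^2/2-pxz_M}\Phi(z_M-px)$.
\end{itemize}
\end{lemma}

This is the familiar description of the REM \cite{Ruelle,BKL,BBM}. Appendix \ref{app:rem} proves it for the present non-Gaussian levels.

\begin{theorem}[one attention step]\label{thm:law}
\textup{(a)} Let $\beta\sqrt N\le\lambda_0$. Put $W=A/(A+K-1)$, where $A=(1+r\tau)^k(1-r\tau)^{n-k}$ with $k\sim{\rm Bin}(n,\frac{1+q}2)$. Let $g_0,\dots,g_M$ be standard Gaussians, independent of each other and of $k,\chi_0,\dots,\chi_M$. Then
\begin{align}
m&=\E\sgn\Big[\frac WM\sum_{a=1}^Me^{xg_a-x^2/2}(\chi_a+\tau\chi_0)+(1-W)(\tau\chi_0+\omega g_0)\Big]+O(K^{-1/2}+N^{-1/6}),\label{eq:anyM}\\
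m&=\E\erf\Bigg(\frac{rW+\tau\chi_0}{\sqrt{2W^2s^2+2(1-W)^2\omega^2}}\Bigg)+O(K^{-1/2}+M^{-1/2}+N^{-1/2}),\label{eq:erf}
\end{align}
with constants that depend only on $\lambda_0$ and $r_0$.

\medskip\noindent
\textup{(b)} Let $x\to\infty$, and suppose that $\Lambda=qr\sqrt N$ satisfies $\ln N=o(\Lambda)$ and $\ln(KM)=o(\Lambda^2)$. If $\liminf(\ln K)/S>1$, then $\s^{(1)}=\s$ whp. If $\limsup(\ln K)/S<1$ and $x_c/x\to\theta\in[0,\infty]$, the following hold.
\begin{itemize}
\item[(i)] For $\theta<1$,
\begin{equation}\label{eq:arctan}
m=\frac2{\pi\theta}\arctan\Big(r\tan\frac{\pi\theta}2\Big)+o(1),\qquad
\Prob(\text{the layer memorizes})\to\frac{\sin\pi\theta}{\pi\theta}.
\end{equation}
At $\theta=0$ the two expressions are read as $r$ and $1$.
\item[(ii)] For $\theta\ge1$ and $\liminf r>0$, $m\to1$.
\item[(iii)] For $\theta\ge1$, $r\to0$ and $\ln M=o(N^{1/3})$,
\begin{equation}\label{eq:weak}
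m=o(1)+\begin{cases}
\Prob\big(|\Xi_\theta|<rMe^{x^2/2-xz_M}\Phi(z_M-x)\big),&1\le\theta<2,\\[4pt]
\erf\big([2\rho\,e^{x^2}\Phi(z_M-2x)]^{-1/2}\big),&\theta\ge2,
\end{cases}
\end{equation}
where $\Xi_\theta$ is symmetric stable, with $\ln\E e^{it\Xi_\theta}=-\pi|t|^\theta/[2\Gamma(\theta)\sin(\pi\theta/2)]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (a).} Condition on the query, and so on $\chi_0$. We have $u_{1a}/A=e^{xY_a}/\E e^{xY_a}$ and
\[
\ln\E e^{xY_a}=x^2/2+O(n\beta^3)=x^2/2+O(xN^{-1/2}).
\]
By the Berry--Esseen theorem for $Y_a$, the variables $u_{1a}/A$ and $e^{xg_a-x^2/2}$ are at Kolmogorov distance $O(N^{-1/2})$. Multiplying both by the independent factor $\chi_a+\tau\chi_0$ does not increase the distance. Therefore
\[
\frac ZA(V+\tau\chi_0)\qquad\text{and}\qquad\frac1M\sum_ae^{xg_a-x^2/2}(\chi_a+\tau\chi_0)
\]
are at distance $O(MN^{-1/2})$. Each is also an average of $M$ i.i.d.\ terms with mean $r+\tau\chi_0$, variance $e^{x^2}-r^2+O(N^{-1/2})$ and bounded third moment. Since $e^{x^2}-r^2\ge1-r_0^2$, each is at distance $O(M^{-1/2}+N^{-1/2})$ from $\mathcal N(r+\tau\chi_0,s^2)$. Adding the independent term of Lemma \ref{lem:cross} and dividing $F$ by $A+K-1$ gives \eqref{eq:erf}. Using the first bound for $M\le N^{1/3}$ and the second for $M>N^{1/3}$ gives \eqref{eq:anyM}.

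\emph{Part (b), wrong classes.} Note that $S\sim\beta\sqrt N\Lambda\gg\ln N$ and that eventually $\tau\ge N^{-1/2}$.

Suppose $\ln K\ge(1+\varepsilon)S$. Then $\beta\sqrt N=o(\Lambda)$, so $N\beta^2=o(\ln K)$, and \eqref{eq:mom} gives $\Var B+\E U^2\le K^{1+o(1)}$. Also $\E Z=(1+qr\tau)^n\le K^{1/(1+\varepsilon)}$ and $\tau=K^{-o(1)}$. By the Markov and Chebyshev inequalities, the term $\tau\chi_0B$ decides the sign of \eqref{eq:F} except with probability $K^{-c}=o(1/N)$. A union bound over the sites gives $\s^{(1)}=\s$ whp.

Suppose instead $\ln K\le(1-\varepsilon)S$, with $0<\varepsilon<1$. The average of the $X_{1a}$ has mean $nqr$ and variance at most $n$. Jensen's inequality therefore gives $Z\cosh^n\beta\ge e^{(1-o_P(1))S}$. If $\beta\le\varepsilon qr$, then
\[
\E B\cosh^n\beta\le Ke^{n\beta^2/2}\le e^{(1-\varepsilon/2)S}.
\]
If $\beta>\varepsilon qr$, then $\ln K=o(S)$. Moreover all wrong keys have $X_{\mu a}\le nqr/2$, except with probability $KMe^{-nq^2r^2/8}\to0$. So $B\cosh^n\beta\le e^{S/2+o(S)}$ whp. In both cases
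\begin{equation}\label{eq:negl}
B/Z\le e^{-\varepsilon S/4}=o(1/N)\quad\text{whp}.
\end{equation}
This estimate and Lemma \ref{lem:rem} apply equally to the full attention weights, by keeping site $i$ and replacing $n$ by $N$.

\emph{Part (b), memorization.} A key that has more than half of the full weight is returned by the layer. For $0<\theta<1$, by \eqref{eq:negl} and Lemma \ref{lem:rem}(ii), such a key exists with probability tending to $\sin(\pi\theta)/(\pi\theta)$.

For the converse, fix $\ell$ and $\delta>0$. At each site, $\ell+1$ distinct keys show a prescribed sign pattern with probability at least $[(1-r_0)/2]^{\ell+1}$. Since $\ln(KM)=o(N)$, whp every such family shows every pattern at some site. Suppose that all normalized weights are at most $1/2-\delta$ and that the $\ell$ largest sum to more than $1-\delta$. Take any key. The other keys among the top $\ell$ weigh more than $1/2$, and at some site they all oppose it, so it is not the output. Letting $\ell\to\infty$ and then $\delta\to0$ proves the second formula in \eqref{eq:arctan}.

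For $\theta=0$, one key of class $1$ has more than half of the full weight whp. If $M$ is bounded, this holds because the $Y_a$ converge to independent Gaussians and $x\to\infty$. If $M\to\infty$, it follows from Lemma \ref{lem:rem}(ii) at arbitrarily small $\theta$, because $\max_aw_a$ is non-decreasing in $x$. All examples of class $1$ have overlap $r+o(1)$ with $\x^1$ whp, so $m=r+o(1)$.

\emph{Part (b), overlap for $\theta>0$.} Here $\tau=O(x_c/\sqrt N)=o(r)$, so \eqref{eq:negl} gives $F/Z=V+o_P(r)$.

Let $\theta<1$ and assume that $r$ converges. By Lemma \ref{lem:rem}(i) with $p=1$, $\sum_av_a$ is tight, and $\sum_av_a\chi_a$ converges to the sum of the points of $\Pi_\theta$ multiplied by independent signs of mean $\lim r$. This sum has a continuous law. Writing $r$ for the limit, its characteristic function for $t>0$ is
\[
\varphi(t)=\exp\Big[-\Gamma(1-\theta)\cos\frac{\pi\theta}2\;t^\theta\Big(1-ir\tan\frac{\pi\theta}2\Big)\Big].
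\]
By Fourier inversion its mean sign is
\[
\frac2\pi\int_0^\infty{\rm Im}\,\varphi(t)\frac{dt}t
=\frac2{\pi\theta}\int_0^\infty e^{-y}\sin\Big(yr\tan\frac{\pi\theta}2\Big)\frac{dy}y
=\frac2{\pi\theta}\arctan\Big(r\tan\frac{\pi\theta}2\Big).
\]

Let $\theta\ge1$. By Lemma \ref{lem:rem}(iii), $F$ has the sign of
\[
rb_1(1+o_P(1))+\sum_av_a(\chi_a-r).
\]
Given the $v_a$, the last sum has variance at most $\max_av_a\sum_av_a=O_P(b_1)$. Since $b_1\to\infty$, this proves (ii). If $r\to0$ and $\theta<2$, Lemma \ref{lem:rem}(i) with $p=2$ shows that the sum converges to the sum of $\Pi_\theta$ with uniform signs, which is $\Xi_\theta$. If $\theta\ge2$, then $\max_av_a^2=o_P(\sum_av_a^2)$, and the sum is asymptotically $\mathcal N(0,(1-r^2)b_2)$ by the conditional Berry--Esseen theorem. Inserting Lemma \ref{lem:rem}(iv), with $\Phi(z_M-x)\to1$ for $\theta\ge2$, gives \eqref{eq:weak}.
\end{proof}

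\begin{corollary}[weak examples]\label{cor:weak}
In Theorem \ref{thm:law}(b), let $\limsup(\ln K)/S<1$, $M\to\infty$ and $r=M^{-\kappa}$ with $0<\kappa<1/2$ fixed. Put $f(\kappa)=1-\sqrt\kappa$ for $\kappa\le1/4$ and $f(\kappa)=\sqrt{1/2-\kappa}$ for $\kappa\ge1/4$. Then $m\to1$ if $\lim x/x_c<f(\kappa)$, and $m\to0$ if $\lim x/x_c>f(\kappa)$.
\end{corollary}
\begin{proof}
Since $\Lambda\to\infty$, $M$ is at most polynomial in $N$. The bound on $|\Xi_\theta|$ in \eqref{eq:weak} is $M^{(1-1/\theta)^2-\kappa+o(1)}$, and the bracket in the second line is $M^{2\kappa-1+2/\theta^2+o(1)}$. For $\theta<1$ use \eqref{eq:arctan} with $r\to0$.
\end{proof}

Let us compare these results with \cite{Source}. For fixed $r,q$, $K\to\infty$, $\ln K=O(\sqrt N)$ and $\ln M=o(N)$, Theorem \ref{thm:law} determines $m$ at every temperature. Equation \eqref{eq:erf} justifies the error-function law for large $M$. It includes two refinements noted in \cite{Source}, namely the binary self-coupling and the factor $e^{n\beta^2r^2}$. It also shows that $W$ has to be kept random: for $q<1$ and $\beta\asymp N^{-1/2}$, its log-odds fluctuate by order one from query to query. Equation \eqref{eq:anyM} holds for every $M$, however few examples carry the weight, and \eqref{eq:arctan} solves the condensed regime. Corollary \ref{cor:weak} shows that with weak examples retrieval is lost strictly before the condensation edge $x=x_c$.

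\section{Datasets of arbitrary size}\label{sec:cap}

We now fix $r,q\in(0,1)$ and let $K,M\to\infty$ at any rate. Temperatures of order one become relevant, and there the large deviations of the logits are not Gaussian. Define
\begin{gather*}
D(t)=\frac{1+q}2\ln(1+t)+\frac{1-q}2\ln(1-t),\qquad I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t),\\
\psi(\beta)=\ln\cosh\beta+D(r\tanh\beta),\qquad J(\beta)=\beta\psi'(\beta)-\psi(\beta).
\end{gather*}
The function $D$ is concave. Its maximum $D(q)=I(q)$ is the capacity of the binary symmetric channel that produces the query. Differentiation gives
\begin{equation}\label{eq:J}
J(\beta)=\int_0^\beta y\,\psi''(y)\,dy,\qquad\psi''(y)=\sum_\pm\frac{1\pm q}{2\cosh^2(y\pm\artanh r)} .
\end{equation}

\begin{definition}[Edges]
The freezing point $\beta_c$ solves $NJ(\beta_c)=\ln M$, with $\beta_c=\infty$ if there is no solution. We set
\[
\bhi=\min\{\beta_c,\artanh r\},\qquad d(\beta)=D(\min\{r\tanh\beta,q\}),\qquad L=\max\{\tfrac12\ln K,\ \ln(K/N)\}.
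\]
\end{definition}

The window will be $Nd(\beta)>L$, $\beta<\bhi$. The function $d$ is concave and non-decreasing, with $d(0)=0$. For bounded $\beta$ we have $d(\beta)\asymp\tau$, and \eqref{eq:J} gives $J(\beta)\asymp\beta^2$ and $J'(\beta)\asymp\beta$. We will also use
\begin{equation}\label{eq:id}
D(r\tau)-I(r\tau)=(q-r\tau)\artanh(r\tau),\qquad
D(r\tau)+J(\beta)-I(\tau)=\frac{\beta r(1-\tau^2)(q-r\tau)}{1-r^2\tau^2}.
\end{equation}
The second identity follows from $I(\tau)=\beta\tau-\ln\cosh\beta$ and $D'(t)=(q-t)/(1-t^2)$.

Let $\hat q=n^{-1}\sum_{j\ne i}\chi_j^0$, and let $\hat\psi,\hat J$ be $\psi,J$ with $\hat q$ in place of $q$. Given the query, $\ln\E e^{\beta X_{1a}}=n\hat\psi(\beta)$. By \eqref{eq:J}, $\hat J/J\to1$ in probability, uniformly in $\beta$. Finally,
\begin{equation}\label{eq:A}
\ln A=nD(r\tau)+n(\hat q-q)\artanh(r\tau)=ND(r\tau)+O_P(\tau\sqrt N).
\end{equation}
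Below, $\varepsilon\in(0,1)$ is fixed.

\begin{lemma}[correct class]\label{lem:correct}
Let $\beta$ be bounded.
\begin{itemize}
\item[(i)] If $\beta\le(1-\varepsilon)\beta_c$, then $Z/A\to1$ in probability and $\max_aw_a\le M^{-c}$ whp.
\item[(ii)] If $\beta\ge(1+\varepsilon)\beta_c$, then $\liminf\Prob(V<0)>0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $p=1+\varepsilon$. We have $NJ(\beta/(1-\varepsilon))\le\ln M$ and $p<1/(1-\varepsilon)$, so whp $n\hat J(p\beta)\le(1-c)\ln M$. Convexity gives $\hat\psi(p\beta)-p\hat\psi(\beta)\le(p-1)\hat J(p\beta)$. Given such a query,
\[
\E\sum_a\Big(\frac{u_{1a}}{MA}\Big)^p=M^{1-p}e^{n[\hat\psi(p\beta)-p\hat\psi(\beta)]}\le M^{-c\varepsilon}.
\]
Markov's inequality now bounds $\max_au_{1a}/(MA)$ by a negative power of $M$. For independent centred $\zeta_a$ and $1\le p\le2$, one has $\E|\sum\zeta_a|^p\le2\sum\E|\zeta_a|^p$ \cite{vBE}. This gives $Z/A\to1$.

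(ii) If $\ln M=o(N)$, then $\beta_c\sqrt{n(1-r^2)}\sim x_c$, because $\psi''(0)=1-r^2$. By Lemma \ref{lem:rem}(ii) and monotonicity in $x$, one weight exceeds $1/2$ with probability bounded below. Its sign $\chi_a$ is negative with probability $(1-r)/2$, and then $V<0$. The case $\ln M\ge cN$, in which the lattice of the levels matters, is treated in Appendix \ref{app:lattice}.
\end{proof}

\begin{lemma}[wrong classes]\label{lem:wrong}
Let $\beta$ be bounded and $x\to\infty$. Suppose that, for a fixed $\delta>0$,
\[
\ln K\ge NI(r\tau)+2\delta N\tau,\qquad\ln(KM)\ge NI(\tau)+2\delta N\tau.
\]
Then $B/K\to1$ and $U/(K\tau)\to0$ in probability.
\end{lemma}
\begin{proof}
Call a wrong key typical if $\ln u_{\mu a}\le NI(\tau)+\delta N\tau$ and $\ln A_\mu\le NI(r\tau)+\delta N\tau$. Let primes denote sums restricted to typical keys.

Under the probability measure $u_{\mu a}\,d\Prob$, the pairs $(\eta_j^{\mu a}\sigma_j,\xi_j^\mu\sigma_j)$, $j\ne i$, are i.i.d.\ with mean $(\tau,r\tau)$. So $\ln u_{\mu a}$ and $\ln A_\mu$ are sums of $n$ independent terms of size $O(\tau)$, with means $nI(\tau)$ and $nI(r\tau)$. Hoeffding's inequality gives $\E(B-B')\le2Ke^{-cN}$. Also $|U-U'|\le B-B'$.

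Separating diagonal and off-diagonal terms, and using $\E u_{\mu a}=\E A_\mu=1$, we find
\[
\E(Z_\mu')^2\le M^{-1}e^{NI(\tau)+\delta N\tau}+e^{NI(r\tau)+\delta N\tau}\le2Ke^{-\delta N\tau}.
\]
Hence $\Var B'$ and $\E(U')^2$ are at most $2K^2e^{-\delta N\tau}$. This is $o(K^2\tau^2)$, since $\tau\sqrt N\to\infty$.
\end{proof}

\begin{lemma}[Shannon limit]\label{lem:shannon}
Let $\ln K\ge(1+\varepsilon)NI(q)$, and let the query come from a uniformly chosen class $\mu_0$. Every estimator $\hat\s\in\{\pm1\}^N$ built from the query, the examples and even the archetypes has mean overlap at most $(1+q^2)/2+o(1)$ with $\x^{\mu_0}$.
\end{lemma}
\begin{proof}
For a typical query, each other archetype lies at the same Hamming distance from it as $\x^{\mu_0}$ with probability $e^{-NI(q)+o(N)}$. So whp some of them do. Choose one of these, $\mu_1$, uniformly. The posterior probability of a class depends only on its distance from the query, so on this event $(\mu_0,\mu_1)$ is exchangeable given the observations. Up to $o(1)$, the mean overlap is therefore the mean of $\hat\s\cdot(\x^{\mu_0}+\x^{\mu_1})/(2N)$. This quantity is at most the fraction of sites where the two archetypes agree. Given the query and the distance, they are independent and uniform on a Hamming sphere, so that fraction has mean $(1+q^2)/2+o(1)$.
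\end{proof}

The lemma applies to $m$, because the layer treats all classes alike.

\begin{theorem}[the window]\label{thm:window}
Fix $r,q,\varepsilon\in(0,1)$, and let $K,M\to\infty$ at arbitrary rates.
\begin{itemize}
\item[(i)] If $\beta\le(1-\varepsilon)\bhi$ and $L\le(1-\varepsilon)Nd(\beta)$, then $m\to1$. If also $\ln\min(K,M)\gg\ln\ln N$, then whp $\s^{(t)}=\x^1$ for all $t\ge1$.
\item[(ii)] If $\beta\ge(1+\varepsilon)\bhi$ or $L\ge(1+\varepsilon)Nd(\beta)$, then $\limsup m<1$.
\item[(iii)] If $\beta\le(1-\varepsilon)\bhi$, $r\tau\le(1-\varepsilon)q$ and $x\to\infty$, the crosstalk edge has the profile
\begin{equation}\label{eq:profile}
m=q+(1-q)\,\Phi\Bigg(\frac{ND(r\tau)-\ln(K\tau)}{\sqrt{N(1-q^2)}\,\artanh(r\tau)}\Bigg)+o(1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Write $d=d(\beta)$.

(i) Let $Q=(\sum_{\mu>1}Z_\mu^2)^{1/2}$, so that $Q\le B$. We first show that $\tau B+Q\le AK^{-c}$ whp.

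Suppose $r\tau\le q$. Then $\ln A=(1+o_P(1))Nd$ by \eqref{eq:A}, and $Nd\ge\frac12\ln K\to\infty$. If $x$ is bounded, then $\E Q^2\le CK\le Ce^{2L}$ and $\tau\E B\le N\tau e^L\le CNd\,e^L$. If $x\to\infty$, then $\E B\le Ne^L$ and $\ln N=o(Nd)$. In both cases $\E(\tau B+Q)\le e^{(1-\varepsilon+o(1))Nd}$, and Markov's inequality gives the claim.

Suppose $r\tau>q$, and put $p=\artanh q/\artanh(r\tau)<1$. Subadditivity of $y\mapsto y^p$, Jensen's inequality given the archetypes, and \eqref{eq:Amu} yield, given the query,
\[
\E(B/A)^p\le K\,\E(A_2/A)^p=K(1-q^2)^{-n/2}e^{-n\hat q\artanh q}=Ke^{-NI(q)+o_P(N)}.
\]
Since $\ln K\le(1-\varepsilon)NI(q)+\ln N$, we get $B/A\le e^{-cN}$ whp, and the claim follows again.

By Lemma \ref{lem:correct}(i), the event
\[
\mathcal G_i=\Big\{\max_aw_a\le M^{-c},\quad\tau B+Q\le ZK^{-c}\Big\}
\]
therefore holds whp. It depends only on the weights. On it,
\[
F/Z=r+\tau\chi_0+\sum_aw_a(\chi_a-r)+U/Z+o(1).
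\]
Here $r-\tau\ge c$, because $\beta\le(1-\varepsilon)\artanh r$. Hoeffding's inequality, applied to the $\chi_a$ and to the $\epsilon_\mu$, gives
\begin{equation}\label{eq:site}
\Prob(F\le0,\ \mathcal G_i)\le e^{-cM^c}+e^{-cK^c}.
\end{equation}
Hence $m\to1$.

The weights obtained by removing two different sites differ by factors of at most $(1+r)/(1-r)$. So $\mathcal G_1$ implies all the $\mathcal G_i$ at once, with a smaller $c$. When $\ln\min(K,M)\gg\ln\ln N$, summing \eqref{eq:site} over $i$ gives $\s^{(1)}=\x^1$ whp. The same proof works for $q=1$, that is, for the query $\x^1$. Its hypotheses still hold there, since raising $q$ to $1$ increases $d$ and, by \eqref{eq:J}, decreases $J$. Thus $\x^1$ is whp a fixed point.

(ii) Condition on $\chi_0=-1$, so that $F=Z(V-\tau)-\tau B+U$. It suffices to bound $\Prob(F<0)$ from below.

Suppose first that $\lim\beta/\bhi>1$. By the symmetry of $U$, $\Prob(F<0)\ge\frac12\Prob(V<\tau)$. If $\lim\tau>r$, Markov's inequality for $1+V\ge0$ gives $\Prob(V\ge\tau)\le(1+r)/(1+\tau)\le1-c$. Otherwise $\beta$ is bounded and $\bhi=\beta_c$, so Lemma \ref{lem:correct}(ii) applies.

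It remains to treat $\beta\le(1+o(1))\bhi$ with $L\ge(1+\varepsilon)Nd$. If $r\tau\ge q$, the conclusion is given by Lemma \ref{lem:shannon}, since $\ln K\ge L$. Let $r\tau<q$, and note that $Z=O_P(A)$.

If $x\to\infty$, we use $\ln M\ge NJ(\beta)-o(N\tau)$ and $d\ge c\tau$. Together with \eqref{eq:id}, they show that Lemma \ref{lem:wrong} applies. By \eqref{eq:A}, $Z=o_P(K\tau)$, so $F<0$ whp.

If $x$ is bounded, Lemma \ref{lem:cross} shows that
\[
U-\tau B\le-(K-1)(\tau+\omega)\le-c(K\tau+\sqrt K)
\]
with probability at least $\Phi(-1)-o(1)$. By \eqref{eq:A}, $Z=O_P(e^{Nd})$. When $N\tau\ge1$ we have $K\tau+\sqrt K\ge e^L\gg e^{Nd}$. When $N\tau<1$ we have $e^{Nd}=O(1)\ll\sqrt K$. Either way $F<0$ with probability bounded below.

(iii) If $\lim(\ln K)/(Nd)<1$, both sides of \eqref{eq:profile} tend to one, by (i). Otherwise $\ln K\ge(1-o(1))ND(r\tau)$ and $\ln M\ge NJ(\beta)$. Both right-hand sides in \eqref{eq:id} are at least $c\tau$, so Lemma \ref{lem:wrong} applies. With Lemma \ref{lem:correct}(i),
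\[
F=A(r+\tau\chi_0)(1+o_P(1))+K\tau\chi_0(1+o_P(1)).
\]
For $\chi_0=1$ this is positive whp. For $\chi_0=-1$ it is positive when $\ln A>\ln(K\tau)+O_P(1)$ and negative when the reverse inequality holds. By \eqref{eq:A}, $\ln A$ is asymptotically Gaussian, with mean $ND(r\tau)$ and diverging standard deviation $\sqrt{N(1-q^2)}\artanh(r\tau)$. This gives \eqref{eq:profile}.
\end{proof}

\begin{corollary}[learning capacity]\label{cor:cap}
Fix $r,q,\varepsilon\in(0,1)$, let $K,M\to\infty$, and set
\begin{equation}\label{eq:Kc}
\ln K_c=N\,D\big(\min\{r\tanh\beta_c,\ r^2,\ q\}\big).
\end{equation}
If $\ln K\le(1-\varepsilon)\ln K_c$, some $\beta$ gives $m\to1$. If $\ln K\ge(1+\varepsilon)\ln K_c$, then $\limsup_N\sup_\beta m<1$. Moreover:
\begin{itemize}
\item[(i)] for $\ln M=o(N)$, $\ln K_c\sim qr\sqrt{2N\ln M/(1-r^2)}$;
\item[(ii)] $K_c$ is exponentially large in $N$ if and only if $M$ is;
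\item[(iii)] if $q\le r^2$, $K_c$ equals the Shannon limit $e^{NI(q)}$ exactly when $\ln M\ge N[I(q/r)-I(q)]$;
\item[(iv)] if $q>r^2$, the largest value of $K_c$ is $e^{ND(r^2)}<e^{NI(q)}$, and it is reached when $\ln M\ge NJ(\artanh r)$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\ln K_c=Nd(\bhi)\ge c\sqrt N$ and $\ln K-\ln N\le L\le\ln K$. By concavity of $d$, Theorem \ref{thm:window}(i) applies below the threshold at $\beta=(1-\varepsilon/4)\bhi$. Above the threshold, either $\beta\ge(1+\varepsilon/4)\bhi$ or $Nd(\beta)\le(1+\varepsilon/4)\ln K_c$. So Theorem \ref{thm:window}(ii) applies to every sequence of temperatures. Item (i) follows from $J(\beta)\sim(1-r^2)\beta^2/2$ and $D(t)\sim qt$ at the origin. The other items follow from \eqref{eq:Kc}, using $J(\artanh(q/r))=I(q/r)-I(q)$ for $q<r$, which is \eqref{eq:id} at $r\tau=q$.
\end{proof}

\begin{remark}[self-coupling]
The edge $\artanh r$ has no counterpart in the window of \cite{Source}. Beyond it, the self-coupling $\tau$ outweighs the mean vote $r$ of the correct class, even if that class is perfectly pooled. The class weights $A_\mu$ are proportional to the Bayes posterior when $r\tau=q$. This temperature can be approached from within $\tau<r$ precisely when $q\le r^2$. A fresh example, with $q=r$, is on the other side. For $q=r=1/2$ the largest capacity exponent is $0.095$, against the Shannon value $0.131$.
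\end{remark}

\section{Conclusions and outlook}

We have replaced the Gaussian signal-to-noise theory of attention over noisy examples by proved limit laws, and found its retrieval threshold at every scale of the dataset.

\paragraph{For Hopfield networks.} $(i)$ The constant predicted in \cite{Source} for the growth $\exp(c\sqrt N)$ is the sharp retrieval threshold at fixed quality, whenever $M$ diverges subexponentially. $(ii)$ With exponentially many examples, the network learns exponentially many archetypes without labels. $(iii)$ Once $K$ and $M$ exceed every power of $\ln N$, retrieval inside the window is exact and survives iteration.

\paragraph{For attention layers.} $(i)$ Freezing does not imply memorization: the probability of returning a key rises continuously from zero, as $\sin(\pi\theta)/(\pi\theta)$. $(ii)$ Generalization can end before freezing, either because the examples are weak or because the query outvotes them. $(iii)$ For $q\le r^2$ and enough examples, one step has the same capacity exponent as an optimal decoder that knows the archetypes.

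Some cases remain open. Theorem \ref{thm:law}(b) excludes the layer $\ln K\sim S$, which Theorem \ref{thm:window}(iii) resolves only for fixed qualities and before freezing. At exponential sizes we prove failure outside the window, but compute $m$ there only in the range of \eqref{eq:profile}. Finally, our statements concern a typical class and query, and retrieving all archetypes simultaneously may have a lower threshold.

\appendix
\section{Proof of Lemma \ref{lem:rem}}\label{app:rem}

We use Cram\'er's theorem in Feller's form for bounded independent summands \cite{Feller}. Applied to $Y=Y_1$ given the query, it states that for $0\le t\le c\sqrt n$
\[
\Prob(Y>t)=e^{-R(t)}\big(1-\Phi(t)\big)\big[1+O((1+t)/\sqrt n)\big].
\]
Here $R(t)=\sum_{k\ge1}c_kt^{k+2}$ with $|c_k|\le(C/\sqrt n)^k$, and the constants depend only on $r_0$. Put $H=R-\ln(1-\Phi)$. Since $1\ll x_c\ll\sqrt n$, uniformly on $[0,2x_c]$ we have $\Prob(Y>t)\sim e^{-H(t)}$ and $H'(t)=t+o(x_c)$. So there is $t_M\sim x_c$ with $H(t_M)=\ln M$, and
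\[
M\Prob(Y>t_M+y/x_c)\to e^{-y}\quad(y\in\mathbb R),\qquad
M\Prob(Y>t)\le2e^{(1+o(1))x_c(t_M-t)}\quad(t\le t_M).
\]
For $t<0$ the last bound holds because $x_ct_M\sim2\ln M$.

(i) These estimates give $M\Prob(v_1>y)\to y^{-\theta}$, which is the Poisson convergence. They also give $M\Prob(v_1>y)\le2y^{-\theta'}$ for $y\le1$, any fixed $\theta'\in(\theta,p)$ and large $N$. Integrating, $M\E[v_1^p;v_1\le\delta]\le C\delta^{p-\theta'}$.

(ii) By (i) with $p=1$, the largest $v_a$ and $\sum_av_a$ converge jointly. The sum $\mathcal T$ of the points of $\Pi_\theta$ satisfies $\E e^{-t\mathcal T}=e^{-\Gamma(1-\theta)t^\theta}$. At most one point exceeds the sum of the others. By the Mecke formula, one does so with probability
\[
\int_0^\infty\theta y^{-\theta-1}\Prob(\mathcal T<y)\,dy=\E\mathcal T^{-\theta}
=\frac1{\Gamma(\theta)}\int_0^\infty t^{\theta-1}e^{-\Gamma(1-\theta)t^\theta}dt=\frac{\sin\pi\theta}{\pi\theta}.
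\]
The same formula gives probability zero to equality.

(iii) We have $b_p=\int_0^1py^{p-1}M\Prob(v_1>y)\,dy\to\infty$ by Fatou's lemma, since $\theta\ge p$. The sum $\sum_a\min(v_a,1)^p$ has mean $b_p$ and variance at most $b_p$. The number of $v_a$ above $1$ and their maximum are both $O_P(1)$. This proves the claim.

(iv) Now $R=o(1)$ on $[0,2x_c]$, so the preceding argument works with $R=0$ and $t_M=z_M$. Together with the Berry--Esseen theorem for $t<0$, we get $\Prob(Y>t)\sim1-\Phi(t)$ uniformly in $t\le z_M$. The integral for $b_p$ is therefore asymptotic to its Gaussian value, $Me^{p^2x^2/2-pxz_M}\Phi(z_M-px)+1$. The last term is negligible because $b_p\to\infty$.\qed

\section{Freezing with exponentially many examples}\label{app:lattice}

We prove Lemma \ref{lem:correct}(ii) when $\ln M\ge cN$. Then $\beta_c$ is bounded above and away from zero. Put $\beta_1=(1+\varepsilon/3)\beta_c$ and $\beta_2=(1+2\varepsilon/3)\beta_c$, and condition on a query with $\hat q=q+o(1)$.

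The variable $X=X_{11}$ takes values in $n+2\mathbb Z$. Let $k_*$ be the largest point of this lattice with $M\Prob(X\ge k_*)\ge1$. Chernoff's bound gives $\Prob(X\ge n\hat\psi'(\beta_1))\le e^{-n\hat J(\beta_1)}<1/M$, so
\[
k_*<n\hat\psi'(\beta_1)\le n\hat\psi'(\beta_2)-cN.
\]
Under the law tilted by $e^{\beta_2X}$, $X$ has mean $n\hat\psi'(\beta_2)$, and $(X+n)/2$ is a sum of independent Bernoulli variables. Such a sum is unimodal, with mode within $1$ of its mean \cite{Darroch}. Hence $\Prob(X=k)e^{\beta_2k}$ is non-decreasing along the lattice for $k\le k_*+2$. Since $M\Prob(X\ge k_*+2)<1$,
\[
M\Prob(X=k)\le e^{\beta_2(k_*+2-k)},\qquad k\le k_*.
\]
Because $\beta-\beta_2\ge c$, there are constants $\ell$ and $C_\ell$ such that
\[
\E\sum_ae^{\beta(X_{1a}-k_*)}\mathbf 1\{X_{1a}<k_*-\ell\}\le\frac1{10},\qquad
\E\,\#\{a:X_{1a}\ge k_*-\ell\}\le C_\ell .
\]
With probability at least $1-e^{-1}-2/10>0$, three things happen together: some $X_{1a}$ is at least $k_*$, the first sum is less than $1$, and at most $10C_\ell$ keys have $X_{1a}\ge k_*-\ell$. These keys then carry more than half of the weight of the class. Their signs $\chi_a$ are all negative with conditional probability at least $[(1-r)/2]^{10C_\ell}$, and in that case $V<0$.\qed

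\end{document}
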